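# Speculative Labeling: Computing $h_{min}$ on Demand with a Near-Optimal Number of Forward Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners often use heuristics, such as $h_{min}$, whose values are goal distances in a graph too large to solve in full. The values are computed on demand, and this can take most of the planner's time. We study this task for finite graphs that are accessed by forward expansions and have positive costs, at most $b$ successors per state, and a goal reachable from every state. Each sequence of queries determines $N$ states that any exact algorithm must expand. The usual ways of sharing work among queries can take $\Omega(N^2)$ expansions or more.

We give a randomized algorithm that answers every query exactly and online, with $O(N\log^6 N)$ expected expansions in total, repetitions included, and $\tilde O(bN)$ expected time. These bounds do not depend on the size of the graph, its costs, its depth or its cycles. For any $\delta\in(0,1]$, the algorithm can be set to expand at most $(1+\delta)N$ distinct states in expectation, in expected time $\tilde O(bN/\delta)$. Under the $k$-Cycle Hypothesis, this trade-off has the optimal exponent for polynomially small $\delta$, and an algorithm that expands only the necessary states needs nearly quadratic time in the worst case. The results are asymptotic, and we report no experiments.

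## Introduction

Heuristic search algorithms such as RTDP (Barto, Bradtke, & Singh 1995), LAO\* (Hansen & Zilberstein 2001) and Labeled RTDP (Bonet & Geffner 2003) solve stochastic shortest-path problems without evaluating the whole state space. The saving depends on a heuristic, which must itself be computed.

Bonet and Geffner use $h_{min}$, the cost of reaching the goal when the planner may choose the outcome of each action. They compute it on demand, running a labeled version of LRTA\* (Korf 1990) from each state whose value is requested, with one table shared among the runs. On their largest problem, Labeled RTDP (LRTDP) takes 0.653 seconds and the heuristic takes 41.626. They leave its faster computation as an open task.

The same task arises whenever a heuristic is defined by search in a relaxed or abstract space (Holte et al. 1996). For one query, forward search is well understood: with a consistent heuristic, A\* expands only the necessary states, up to ties, and expands each once (Dechter & Pearl 1985). Recent work gives instance-optimality results for a single bidirectional search (Haeupler et al. 2025; Bertram et al. 2026). For many queries the necessary states are the *union* of the individual search regions, but the work may be close to the *sum* of their sizes.

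Several methods reduce this repeated work. Hierarchical A\* (Holte et al. 1996) and Adaptive A\* (Koenig & Likhachev 2005) cache bounds from earlier searches, but remain quadratic in the worst case. Switchback (Larsen et al. 2010) avoids re-expansions by resuming one backward search. It needs predecessors, and its cost is unrelated to the size of the union. Dynamic graph algorithms do not offer an evident solution either, since maintaining exact distances as they increase is conditionally hard (Roditty & Zwick 2004; Probst Gutenberg, Vassilevska Williams, & Wein 2020).

We show that the union suffices. Assume positive costs, at most $b$ successors per state, a goal reachable from every state, and access by forward expansions. Let $N$ be the size of the union.

1. A randomized algorithm answers all queries exactly and online with $O(N\log^6N)$ expected expansions. On every graph and every query sequence, this is within a polylogarithmic factor of any exact forward algorithm. Queries may depend on earlier answers, as those of LRTDP do.
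2. The algorithm can be set to expand only $(1+\delta)N$ distinct states in expectation, in expected time $\tilde O(bN/\delta)$.
3. Under the $k$-Cycle Hypothesis, this trade-off cannot be improved by a polynomial factor on graphs with $n$ states when $\delta=n^{-\beta}$, for any fixed $0<\beta<1$. In particular, expanding only the necessary states requires time $n^{2-o(1)}$.

As far as we know, no near-linear bound in $N$ was known for this problem. The last two results also show that, under the hypothesis, the classical aim of never expanding an unnecessary state conflicts with speed once there are many queries. An allowance of one percent takes the time from nearly quadratic to nearly linear.

The algorithm runs speculative searches from a random sample of the states that recent queries had to raise. We show that these searches lift almost all such states, sampled or not, above anything the coming queries will require of them.

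Several ingredients are borrowed. The lookahead update is that of Real-Time Adaptive A\* (Koenig & Likhachev 2006), and the solved labels follow LRTDP. Doubling budgets are used against re-expansions within a single search by Helmert et al. (2019). The sampling argument is related to those of Clarkson and Shor (1989) and Cohen (1997). The bound on distinct states uses a variant of a theorem on house allocation by Asinowski, Keszegh, and Miltzow (2016).

We first define the problem and two search routines, and show where the existing methods lose time. We then present and analyze the algorithm, prove the lower bound, and close with a summary.

## Preliminaries

### Stochastic Models and Their Relaxation

For a stochastic shortest-path problem with action costs $c(a,s)>0$ and transition probabilities $P_a(s'|s)$, the heuristic $h_{min}$ is zero on goals and otherwise satisfies

$$h_{min}(s)=\min_{a\in A(s)}\Big[c(a,s)+\min_{s':P_a(s'|s)>0}h_{min}(s')\Big].$$

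It is therefore the goal distance in the graph with one edge for each outcome of each action. We work with any directed graph that has:

G1. a finite set $S$ of states and a non-empty set $G\subseteq S$ of goals,

G2. at most $b$ edges out of each state, and none out of a goal,

G3. edge costs $c(u,v)>0$,

G4. a path to a goal from every state.

We write $d(u,v)$ for the least cost of a path from $u$ to $v$, which is infinite if there is none, and $h^*(u)=\min_{g\in G}d(u,g)$.

An algorithm learns the graph only by *expanding* states. An expansion takes time $O(b)$ and returns the outgoing edges, their costs, and which successors are goals. Comparing state names, and adding, subtracting or comparing costs, takes unit time. The notation $\tilde O$ hides factors polylogarithmic in its argument.

### Heuristics on Demand

An *on-demand algorithm* receives states $s_1,s_2,\ldots$ and must output $h^*(s_t)$ before it sees $s_{t+1}$. It may be randomized, but its answers must always be correct on every graph satisfying G1–G4. We take the queries to be distinct non-goal states, since all others can be answered by a lookup.

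Our bounds are stated for a fixed sequence. They also cover a caller that chooses queries from earlier answers and its own random bits. The answers are unique, so fixing the caller's bits fixes the sequence.

**Definition 1** *The* demand *of the first $t$ queries is*

$$D_t(u)=\max\Big\{0,\ \max_{a\le t}\,\big[h^*(s_a)-d(s_a,u)\big]\Big\},$$

*with $D_0=0$. The* necessary states *are $U_t=\{u:D_t(u)>0\}$, and $N_t=|U_t|$.*

Thus $U_t$ is the union of the regions that separate uniform-cost searches must cover. It contains the queries, so $t\le N_t$. The standard adversary argument for A\* justifies the name.

**Theorem 1** *When an on-demand algorithm answers $s_t$, it has expanded every state in $U_t$.*

*Proof.* Suppose a run has not expanded $u$, where $d(s_a,u)<h^*(s_a)$ for some $a\le t$. Replace the edges out of $u$ by one edge to a goal, with positive cost below $h^*(s_a)-d(s_a,u)$. The new graph satisfies G1–G4. With the same random bits the run is unchanged, but its answer for $s_a$ is now wrong. ∎

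### Monotonic Functions and Labels

A function $F:S\to[0,\infty)$ is *monotonic* if it is zero on goals and $F(u)\le c(u,v)+F(v)$ on every edge. Such a function is at most $h^*$, and a maximum of monotonic functions is monotonic.

For $\theta\le h^*(s)$, the *cone*

$$C_{s,\theta}(u)=\max\{0,\ \theta-d(s,u)\}$$

is monotonic by the triangle inequality. Hence $D_t$ is monotonic. Also, for every monotonic $F$ and every state $v$,

$$C_{v,F(v)}\le F. \tag{1}$$

Our procedures work on a *table*, which consists of a monotonic function $V$ and a set of *marked* states. In the empty table $V=0$ and nothing is marked. A state is labeled *solved* exactly when $V(u)=h^*(u)$, so at first only the goals are solved.

The *weight* $w(u)$ is 1 if $u$ is marked and $L$ otherwise, where $L\ge2$ is a parameter. The weight of a set is the sum of the weights of its members. Marks will be placed only on necessary states, so a large $L$ discourages the expansion of other states.

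The *deficit* of a function $F$ in the current table is

$$\Delta(F)=\{u:F(u)>V(u)\}.$$

**Lemma 1** *Let $F$ be the maximum of $r$ given cones. One can enumerate $\Delta(F)$, replace $V$ by $\max(V,F)$ and update the labels, expanding only the states of $\Delta(F)$, each once. This takes $O(r+b|\Delta(F)|)$ heap and dictionary operations.*

*Proof.* Let $u\in\Delta(F)$, with $F(u)=\theta-d(s,u)$ for one of the cones. Every $x$ on a shortest path from $s$ to $u$ satisfies

$$F(x)\ge F(u)+d(x,u)>V(u)+d(x,u)\ge V(x).$$

So this path lies in $\Delta(F)$. Run Dijkstra's algorithm from the $r$ sources in order of decreasing tentative value of $F$, discarding any tentative value that does not exceed $V$. It finds exactly $\Delta(F)$, with the correct values.

Call an edge *tight* if $V(x)=c(x,y)+V(y)$ for the new $V$. A state with a tight path to a solved state is solved. Conversely, suppose $u$ has just become solved. By monotonicity, all states on an optimal path from $u$ are now solved, and its edges are tight. The states that precede the first previously solved state on this path have been raised, so they lie in $\Delta(F)$. A backward search over the tight edges just generated therefore finds all the new labels. ∎

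By stopping the enumeration early, we can test whether $w(\Delta(F))\le B$ with at most $B$ expansions.

### Bounded Lookahead

The routine $\mathrm{Look}(s,B)$ is defined as follows. Let $f(u)=d(s,u)+V(u)$. List the states with $f(u)<h^*(s)$ in increasing lexicographic order of the key

$$\big(f(u),\ d(s,u),\ \text{name of }u\big). \tag{2}$$

Expand the longest prefix of this list with weight at most $B$. Let $\theta$ be the $f$-value of the first omitted state, or $h^*(s)$ if none is omitted. Then set $V:=\max(V,C_{s,\theta})$.

**Lemma 2** *$\mathrm{Look}(s,B)$ can be carried out by expanding only that prefix, with $O(b(B+1))$ heap and dictionary operations. It changes $V$ only on states that it expands. If $\theta'\le h^*(s)$ and $w(\Delta(C_{s,\theta'}))\le B$, then $V\ge C_{s,\theta'}$ afterwards.*

*Proof.* Run A\* from $s$ with heuristic $V$, using (2) with tentative distances as the priority. Stop when a solved state attains the least $f$-value in the open list, or when the next expansion would exceed the budget.

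Consider the first listed state not yet expanded. It is $s$, or its predecessor on a shortest path from $s$ has a smaller key and has been expanded. So it is open with its exact key, which is smaller than every other open key. Solved states have $f\ge h^*(s)$ and cannot stop the search at this point. Thus A\* follows the list.

Once the list is exhausted, every open state has $f\ge h^*(s)$. The first solved state on an optimal path from $s$ is open with $f=h^*(s)$, because the states before it are all listed. In either stopping case, the least open $f$-value is $\theta$.

The states raised are those with $f<\theta$, all of which were expanded. Labels are updated as in Lemma 1. Finally, $\Delta(C_{s,\theta'})=\{u:f(u)<\theta'\}$ is a prefix of the list. If its weight is at most $B$, then $\theta\ge\theta'$. ∎

## Expansions and Re-expansions

A single example shows the limits of the usual methods. Take a path $x_1,\ldots,x_M$ followed by the goal, with unit costs and $M>2n$. For $a=1,\ldots,n$, the query $s_a$ has a unit edge to $x_1$ and an edge of cost $n+a+1$ to the goal. Add $M$ further states, each with a unit edge to the goal and no incoming edge. The necessary states are the queries and $x_1,\ldots,x_{2n}$. So $N_n=3n$, whatever the value of $M$.

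The first LRTA\* trial, starting from $V=0$, walks the whole path. A backward uniform-cost search visits all the added states. Both take $\Omega(M)$ steps, which no function of $N_n$ bounds.

Now run A\* for each query, breaking ties in favor of goals, with the best lower bounds that earlier searches can justify. When $s_a$ arrives, $x_{n+a}$ is unexpanded and could be arbitrarily close to a goal. For $j\le n+a$, the bound at $x_j$ is therefore at most $n+a-j$, and its $f$-value is below $h^*(s_a)$. Every one of these states is expanded for this query, and the total exceeds $n^2$.

Here it would pay to look further down the path than the current query requires. In a general graph, however, different states call for very different amounts of lookahead, and their searches overlap. We need to choose these amounts without knowing the future queries and without running a long search from every state.

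## Speculative Labeling

The algorithm runs in *epochs* $k=3,4,\ldots$. Epoch $k$ uses a weight $L=L_k$, fixed in Theorem 2, and the parameters

$$\lambda=8k^4,\qquad \ell=3k^2,\qquad B_i=2^k\Big(\frac{1+1/k}{2}\Big)^i .$$

The number $B_i$ is the budget at recursion depth $i$. Since $(1+1/k)^{k+3}<8$ for $k\ge3$,

$$B_{k+3}<1,\qquad\text{and}\qquad 2^iB_i<2^{k+3}\ \text{ for } i\le k+3. \tag{3}$$

For each depth $0\le i\le k+2$, scale $0\le j\le k$ and state $v$, the epoch has an independent bit $\mathrm{coin}(i,j,v)$. It equals 1 with probability

$$p_j=\min\{1,\lambda/2^j\}.$$

Each bit is drawn when first needed and kept for the rest of the epoch.

### Raising a Set of States

The procedure Boost (Algorithm 1) runs a few long lookaheads from a set $W$, followed by more and more short ones.

```
Boost(i : depth, W : set of states)
begin
    for j = ⌈log2 B_i⌉ down to 0 do
        A = { v in W : coin(i, j, v) = 1 }
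        if |A| · 2^j ≤ 4 λ B_i then
            foreach v in A, in order of name, do
                Look(v, 2^j)
end
```
Algorithm 1: Boost.

Its key property concerns a target function $F$ that the procedure does not know. If the deficit of $F$ is small, then almost all of $W$ ends at or above $F$.

**Lemma 3** *Let $B=B_i\ge1$. Fix a table, a set $W$ with $|W|\le B$, and a monotonic $F$ with $w(\Delta(F))\le B$, all independent of the coins of depth $i$. Except with probability $(k+1)2^{k+1}e^{-\ell}$, at most $B/k$ states of $W$ are in $\Delta(F)$ after $\mathrm{Boost}(i,W)$.*

*Proof.* Let $Z$ be the initial deficit of $F$. For $v\in W$, write $C_v=C_{v,F(v)}$ and let $R(v)$ be the current deficit of $C_v$. By (1), $R(v)\subseteq Z$. During Boost these sets only shrink, and the weights do not change.

Let $J=\lceil\log_2B\rceil\le k$. Let $W_j$ consist of the $v\in W$ with $w(R(v))\le2^j$ when round $j$ begins. Let $W_{-1}$ consist of those with $w(R(v))\le1/2$ at the end. Then $W_J=W$. For $v\in W_{-1}$ the set $R(v)$ is empty, so $V(v)\ge F(v)$. It therefore suffices to bound $\sum_j|W_j\setminus W_{j-1}|$.

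Condition on the rounds before round $j$. The size of $A$ is binomial with mean $\mu\le\lambda B/2^j$, and

$$\Pr\big[|A|\ge2\mu+\ell\big]\le e^{(e-1)\mu-2\mu-\ell}\le e^{-\ell}.$$

Outside this event, $|A|2^j\le2\lambda B+2\ell B\le4\lambda B$, so the round is carried out. By Lemma 2, it makes $V\ge C_v$ for every $v\in A\cap W_j$.

For each $u\in Z$, order $W_j$ by decreasing $C_v(u)$, breaking ties by name. After the round, $u$ can remain in $R(v)$ only if $v$ comes before every member of $A$ in this order. The probability that the order begins with $\lceil\ell2^j/\lambda\rceil$ states outside $A$ is at most $e^{-\ell}$.

Thus, except with probability $(|Z|+1)e^{-\ell}\le2^{k+1}e^{-\ell}$, each $u\in Z$ remains in $R(v)$ for fewer than $\ell2^j/\lambda$ states $v\in W_j$. In that case, after the round,

$$\sum_{v\in W_j}w(R(v))\le w(Z)\,\frac{\ell2^j}{\lambda}\le\frac{B\ell2^j}{\lambda}.$$

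Each state in $W_j\setminus W_{j-1}$ contributes more than $2^{j-1}$ to this sum, so there are at most $2B\ell/\lambda$ of them. There are at most $k+1$ rounds, and

$$\frac{2(k+1)B\ell}{\lambda}=\frac{3(k+1)}{4k}\cdot\frac Bk\le\frac Bk .$$

A union bound over the rounds completes the proof. ∎

### Serving the Queries

The procedure Serve (Algorithm 2) is meant to answer queries for as long as their joint deficit weighs at most $B_i$. It first calls itself with slightly more than half that budget, and then answers the query on which the call stopped. Next it discards all intermediate changes and computes the set $W$ of states that the answered queries really required it to raise. It boosts $W$, so that the remaining queries will hardly need these states, and calls itself again.

```
OnDemand()
begin
    for k = 3, 4, ... do
        start from the empty table, with new coins and t = 0
        Serve(0)
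end

Serve(i : depth)
begin
    if B_i < 1 then
        while s_{t+1} is solved do Answer()
        return

    T = current table

    // first half, and the query that ends it
    Serve(i + 1)
    Look(s_{t+1}, B_i)
    ok = (s_{t+1} is solved)
    if ok then Answer()
    restore T

    if ok and w(Δ(D_t)) ≤ B_i then
        // confirm the demand so far, then speculate
        W = Δ(D_t);  V = max(V, D_t);  mark W
        Boost(i, W)

        // second half
        Serve(i + 1)
        restore T
end

Answer()
begin
    t = t + 1
    record V(s_t), and output it unless an earlier epoch did
end
```
Algorithm 2: Speculative labeling.

The counter $t$ is global and is not part of the table. Each epoch replays the recorded queries, and a reference to a query that has not yet arrived waits for it. Tables, including their marks and labels, are restored from an undo log, at a cost proportional to the changes undone.

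Three facts follow directly from the code. Only solved states are answered, so all answers are exact. Every call returns with the table it received. Finally, $V\ge D_t$ at the start of every call. Hence $\Delta(D_t)$ can be computed by Lemma 1 from the cones of the queries answered during that call, whose values are known.

**Lemma 4** *If $LN_\tau\le2^k$, then with probability at least $1-4^{-k}$ the counter $t$ reaches $\tau$ before epoch $k$ ends.*

*Proof.* Coins are reused, so the input of an actual call to Boost may depend on them. We therefore apply Lemma 3 to every input that could arise.

To *confirm $r$* means to set $W=\Delta(D_r)$, raise $V$ to $\max(V,D_r)$, and mark $W$. A *scenario* consists of a depth $i$ with $B_i\ge1$ and numbers $t_0,\ldots,t_i,\sigma\in\{0,\ldots,\tau\}$. It determines a table and a set $W$ as follows:

- Start from the empty table.
- For $a=0,\ldots,i-1$, if $t_a>0$, confirm $t_a$ and run $\mathrm{Boost}(a,W)$.
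- Confirm $t_i$.

The result depends only on coins of depth less than $i$. Because calls restore their tables, every actual call to Boost before $t$ reaches $\tau$ has an input of this form. The entry $t_a$ is zero if the enclosing call at depth $a$ is in its first half.

Call a scenario *bad* if $|W|\le B_i$ and $w(\Delta(D_\sigma))\le B_i$, but $\mathrm{Boost}(i,W)$ would leave more than $B_i/k$ states of $W$ in $\Delta(D_\sigma)$. Since $\tau\le N_\tau\le2^{k-1}$, there are at most $(k+3)2^{k(k+4)}$ scenarios. By Lemma 3, the probability that one is bad is at most

$$(k+3)(k+1)\,2^{k(k+4)+k+1}e^{-3k^2}\le2^{7k-3k^2}\le4^{-k}.$$

Assume that none is bad. We prove the following by downward induction on $i$:

> If $\mathrm{Serve}(i)$ begins with $t\le\sigma\le\tau$ and $w(\Delta(D_\sigma))\le B_i$, then $t$ reaches $\sigma$ before the call returns.

If $B_i<1$, the deficit is empty. Then $s_1,\ldots,s_\sigma$ are all solved, and the loop answers those that remain.

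Otherwise, let $Z$ be the deficit of $D_\sigma$ in the entry table $T$. Suppose that the first recursive call returns with $t<\sigma$, and let $r=t+1$. Let $W$ be the deficit of $D_r$ in $T$. That call did not reach $r$, so the induction hypothesis gives $w(W)>B_{i+1}$.

The deficit of $C_{s_r,h^*(s_r)}$ is contained in $W$, and $W\subseteq Z$. By Lemma 2 the lookahead solves $s_r$, and the test $w(W)\le B_i$ succeeds. If $r=\sigma$, we are done.

If not, consider the deficit of $D_\sigma$ after the confirmation and Boost. It is contained in $Z$, and no weight has increased. Its part outside $W$ weighs at most $B_i-B_{i+1}$. Its part inside $W$ consists of at most $B_i/k$ states, because the scenario is not bad, and these are marked. Its total weight is thus at most

$$B_i-B_{i+1}+B_i/k=B_{i+1}.$$

By the induction hypothesis, the second recursive call reaches $\sigma$.

In the empty table $\Delta(D_\tau)=U_\tau$, which has weight $LN_\tau\le B_0$. The lemma is the case $i=0$, $\sigma=\tau$. ∎

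### Counting the Unnecessary States

A state may take part in many calls to Boost, and its lookaheads may reach different states each time. Keeping the coins fixed confines all of them to one small set.

The combinatorial reason is that $m$ applicants with fixed preferences can occupy only $O(m\log m)$ houses over all orders of choosing (Asinowski, Keszegh, & Miltzow 2016). The following proof derives the form of this fact that we need.

**Lemma 5** *Suppose $L\ge4\lambda(k+1)(k+3)$. The expected number of distinct states outside $U_\tau$ that epoch $k$ expands before $s_\tau$ is answered is at most $(k+1)^2(k+3)\lambda N_\tau/L$.*

*Proof.* Write $U=U_\tau$ and fix the coins. In the period considered, confirmations and lookaheads from queries expand only states of $U$. All marked states lie in $U$, and so do all sources used by Boost. Only the lookaheads in Boost can leave $U$.

A *ticket* is a triple $(i,j,v)$ with $v\in U$ and $\mathrm{coin}(i,j,v)=1$. Its *capacity* is $\lfloor2^j/L\rfloor$. Its *list* consists of the states outside $U$ reachable from $v$, ordered by distance from $v$ and then by name. Let $Q$ be the total capacity of the tickets.

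Define an allocation in $k+1$ rounds. In each round the tickets act in a fixed order. Each takes the first states on its list not yet taken in this or an earlier round, up to its capacity. Let $Y_r$ be the set taken after $r$ rounds. Then $|Y_{k+1}|\le(k+1)Q$. We show that $Y_{k+1}$ contains every state outside $U$ that the epoch expands.

Fix a moment just after a lookahead in Boost. Call a lookahead of Boost *live* if it has been run and not undone. There is at most one active call at each depth, so the live lookaheads correspond to distinct tickets. Let $X$ be the set of states outside $U$ that they expanded. Each such state weighs $L$, so the test in Boost gives

$$|X|\le(k+3)(k+1)\,4\lambda\,2^k/L\le2^k .$$

Charge each $x\in X$ to the ticket of the earliest live lookahead that expanded it. No ticket is charged more than its capacity.

We claim that if $x$ is charged to a ticket, then every state $u$ before $x$ on its list is in $X$. Changes are undone in reverse order, so the lookaheads that were live when this one began are still live. When it began, $V$ was therefore zero on every state outside $U$ that no earlier live lookahead had expanded. In particular, $V(x)=0$. If an earlier live lookahead expanded $u$, then $u\in X$. Otherwise $V(u)=0$ as well, so $u$ precedes $x$ in the order (2) and was expanded before it. This proves the claim.

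Let $X_r=X\setminus Y_r$. Suppose that some $x\in X_r$ is charged to a given ticket. Since $x$ was still free after round $r$, the ticket used its full capacity in that round on states before $x$. By the claim, these states are in $X_{r-1}\setminus X_r$. Different tickets take different states, and the capacities of the tickets charged with $X_r$ sum to at least $|X_r|$. Hence

$$|X_{r-1}|-|X_r|\ge|X_r| .$$

It follows that $|X_{k+1}|\le2^k/2^{k+1}<1$, so $X\subseteq Y_{k+1}$. The set $Y_{k+1}$ does not depend on the moment chosen, and every expanded state outside $U$ belongs to $X$ at some such moment.

Finally, there are $(k+3)(k+1)N_\tau$ triples $(i,j,v)$ with $v\in U$. Each contributes at most $p_j2^j/L\le\lambda/L$ to the expectation of $Q$. The bound follows. ∎

### Total Work

**Theorem 2** *On every graph satisfying G1–G4 and every query sequence, Algorithm 2 gives only exact answers. For every $\tau\ge1$, with $N=N_\tau$, its work up to the answer to $s_\tau$ is bounded as follows.*

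*a) With $L_k=2$, it makes $O(N\log^6(2N))$ expansions in expectation, counting repetitions, and takes expected time $\tilde O(bN)$.*

*b) With $L_k=\lceil30k^9/\delta\rceil$, where $0<\delta\le1$, it expands at most $(1+\delta)N$ distinct states in expectation. It makes $O(\delta^{-1}N\log^{15}(2N/\delta))$ expansions in expectation, counting repetitions, and takes expected time $\tilde O(bN/\delta)$.*

*Proof.* Apart from its recursive calls, a call at depth $i$ makes at most $(2+4\lambda(k+1))B_i$ expansions. There are at most $2^i$ such calls. By (3), epoch $k$ makes $O(k^62^k)$ expansions, whatever the coins.

Each query supplies a cone to at most $k+3$ deficit computations in the epoch. By Lemmas 1 and 2, the epoch therefore uses $O(bk^62^k+k\tau)$ heap and dictionary operations before $s_\tau$ is answered. This includes coin lookups and undoing. Each operation takes logarithmic time.

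Let $k^*\ge3$ be the least integer such that $L_kN\le2^k$ for all $k\ge k^*$. Then $2^{k^*}\le\max\{8,\,2L_{k^*}N\}$. For $k\ge k^*$, Lemma 4 shows that epoch $k+1$ starts before $s_\tau$ is answered with probability at most $4^{-k}$. The expected number of expansions is thus

$$O\Big(\sum_{k\le k^*}k^62^k+\sum_{k\ge k^*}4^{-k}(k+1)^62^{k+1}\Big)=O\big((k^*)^6L_{k^*}N\big).$$

Here $k^*=O(\log(2N))$ in case (a), and $k^*=O(\log(2N/\delta))$ in case (b). This gives the bounds on expansions, and the same summation gives the bounds on time.

In case (b) the condition of Lemma 5 holds. Since $8k^4(k+1)^2(k+3)\le30k^7$ for $k\ge3$, epoch $k$ expands at most $\delta N/k^2$ distinct unnecessary states in expectation. The sum over $k\ge3$ is less than $\delta N$. ∎

**Corollary 1** *Consider a finite stochastic shortest-path problem with positive costs, at most $b$ action–outcome pairs per state, and a goal reachable from every state. Fix the random choices of LRTDP, and let $N$ be the number of necessary states for the values of $h_{min}$ that it requests. These values can be supplied in expected time $\tilde O(bN)$, plus one lookup per request. Every on-demand algorithm needs at least $N$ expansions to supply them.*

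This follows from Theorems 1 and 2, and holds equally for LAO\*. The number $N$ is at most $|S|$, and at most the total size of separate uniform-cost searches. So, up to logarithmic factors, one need not choose between computing the heuristic everywhere and computing it separately for each state.

A cheap monotonic heuristic $h_0$ for the graph itself can also be used. Give each edge the pair of costs $\big(c(u,v)+h_0(v)-h_0(u),\ 1\big)$, and order pairs lexicographically. These costs are positive, and the algorithm and its analysis use only addition, subtraction and comparison of costs. The first component of the answer for $s$ is $h^*(s)-h_0(s)$. Theorem 2 then holds with $N$ replaced by the number of states $u$ such that $d(s_a,u)+h_0(u)\le h^*(s_a)$ for some $a\le\tau$. This is the union of the A\* regions, ties included.

## The Cost of Avoiding Speculation

On a graph with $n$ states and $b=2$, Theorem 2 with $\delta=n^{-\beta}$ gives at most $n^{1-\beta}$ unnecessary states and time $\tilde O(n^{1+\beta})$, both in expectation. We show that a better exponent would speed up a basic static problem.

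In *pairs reachability*, the input is a directed graph with at most $m$ vertices and $m$ edges, and at most $m$ pairs of vertices. The task is to decide, for each pair, whether the second vertex is reachable from the first. Separate searches take time $O(m^2)$.

The reduction below is unconditional, in the word RAM with logarithmic word size. Its increasing offsets follow the lower bounds for partially dynamic shortest paths (Roditty & Zwick 2004; Probst Gutenberg, Vassilevska Williams, & Wein 2020). Here, however, the answers to the queries are known in advance. The information lies in which states the algorithm expands.

**Theorem 3** *Let $0<\eta\le\beta<1$. Suppose that an on-demand algorithm has both of the following properties on graphs satisfying G1–G4 with at most $n$ states, $b=2$ and integer costs at most $n^2$.*

*a) For every $t$, it expands at most $n^{1-\beta}$ distinct states outside $U_t$, in expectation, before it answers $s_t$.*

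*b) Its expected total time is $O(n^{1+\beta-\eta})$.*

*Then pairs reachability can be solved with bounded error in time $O(m^{2-\eta}\log m)$.*

*Proof.* Contract the strongly connected components, so that the input is acyclic. Set

$$n=7m,\qquad q=\lceil2n^{1-\beta}\rceil,\qquad y=\lfloor m/q\rfloor,\qquad K=6m .$$

For large $m$ we have $q\le m$ and $y=\Theta(n^\beta)$. Split the pairs into batches of at most $y$. For a batch $(u_1,v_1),(u_2,v_2),\ldots$, build a graph as follows.

1. Add an edge from each $v_a$ to a new vertex $z_a$. Replace the outgoing edges of each vertex of out-degree above two by a binary tree. The result has at most $4m$ vertices. Give its edges unit cost.
2. From each $z_a$, add an edge of cost $aK$ to the start of a new unit-cost path of $q$ states, called *tail $a$*.
3. Add a goal. For each $a$, add a state $s_a$ with a unit edge to $u_a$ and an edge of cost $(a+1)K$ to the goal.
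4. Connect every non-goal state without successors to the goal at cost $(y+1)K$.

This graph satisfies G1–G4 with $b=2$. It has at most $4m+yq+y+1\le n$ states, and its costs are at most $n^2$. Moreover, $h^*(s_a)=(a+1)K$, because every other route to the goal costs more than $(y+1)K$.

Ask the queries $s_1,s_2,\ldots$ in order. Every path from a query to tail $a$ costs more than $aK$, so the queries before $s_a$ make none of this tail necessary. If $v_a$ is not reachable from $u_a$, the tail is not reachable from $s_a$, and it is disjoint from $U_a$. If $v_a$ is reachable, every state of the tail is within distance $aK+4m+q<(a+1)K$ of $s_a$, so the tail is contained in $U_a$.

Simulate the algorithm, and record whether all of tail $a$ has been expanded when $s_a$ is answered. For a reachable pair this always happens, by Theorem 1. For an unreachable pair it happens with probability at most $n^{1-\beta}/q\le1/2$, by property (a) and Markov's inequality. Repeat the simulation $O(\log m)$ times, and declare a pair reachable if the event occurs every time. With high probability, all pairs in all batches are decided correctly.

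There are $O(n^{1-\beta})$ batches, and each graph is built in time $O(n)$. The expected total time is $O(n^{2-\eta}\log n)$. Stopping at a large constant multiple of this bound gives a bounded-error algorithm. ∎

The *$k$-Cycle Hypothesis* states that for every $\epsilon>0$ there is a constant $k$ such that no randomized algorithm detects a cycle of length $k$ in directed graphs with $m$ edges in time $O(m^{2-\epsilon})$ (see Lincoln, Vassilevska Williams, & Williams 2018; Probst Gutenberg, Vassilevska Williams, & Wein 2020). It is an unproved assumption. It is distinct from the APSP and 3SUM hypotheses, which Alman and Vassilevska Williams (2026) have refuted.

**Corollary 2** *Under the $k$-Cycle Hypothesis, no on-demand algorithm has both properties of Theorem 3 for any fixed $0<\eta\le\beta<1$. In particular, no algorithm that expands only necessary states runs in expected time $O(n^{2-\epsilon})$ for a constant $\epsilon>0$.*

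*Proof.* Cycle detection reduces to pairs reachability by color coding (Alon, Yuster, & Zwick 1995; see also Dalirrooyfard et al. 2022). Color the vertices at random with $0,\ldots,k-1$, and keep only the edges from each color to the next modulo $k$. Split each vertex of color 0 into a source and a sink, and pair the two copies. A reachable pair gives a $k$-cycle, and a given $k$-cycle yields a reachable pair with probability at least $k^{-k}$. Theorem 3 would therefore detect $k$-cycles in time $O(m^{2-\eta}\log m)$ for every constant $k$.

An algorithm that expands only necessary states has property (a) for every $\beta$. Taking $\beta$ close enough to 1 gives the second statement. ∎

## Summary

We have shown that exact goal distances can be supplied on demand, by forward search, with an expected number of expansions within a polylogarithmic factor of the minimum for the given graph and queries. This holds for finite graphs with positive costs and a goal reachable from every state. It settles the asymptotic cost, up to that factor, of computing $h_{min}$ for LRTDP by forward expansions.

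The algorithm gains its speed by expanding states before they are known to be needed. A fraction $\delta$ of extra states suffices for expected time $\tilde O(bN/\delta)$. Under the $k$-Cycle Hypothesis, the exponent of this trade-off is optimal for polynomially small $\delta$.

The constants and logarithmic factors were chosen to simplify the proofs and are too large for direct use. Whether a tuned version helps in practice remains to be tested. We also leave open whether randomization can be avoided, and whether similar bounds hold for relaxations that retain some of the stochastic branching.

## References

Alman, J., and Vassilevska Williams, V. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *Journal of the ACM* 42(4).

Asinowski, A.; Keszegh, B.; and Miltzow, T. 2016. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics* 339. arXiv:1401.5354.

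Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72:81–138.

Bertram, C.; Jensen, M. V.; Thorup, M.; Wang, H.; and Yan, S. 2026. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380.

Bonet, B., and Geffner, H. 2003. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proc. ICAPS*.

Clarkson, K., and Shor, P. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Cohen, E. 1997. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55(3).

Dalirrooyfard, M.; Jin, C.; Vassilevska Williams, V.; and Wein, N. 2022. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. In *Proc. FOCS*. arXiv:2204.03076.

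Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32(3).

Haeupler, B.; Hladík, R.; Rozhoň, V.; Tarjan, R.; and Tětek, J. 2025. Bidirectional Dijkstra's algorithm is instance-optimal. In *Proc. SOSA*.

Hansen, E., and Zilberstein, S. 2001. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence* 129:35–62.

Helmert, M.; Lattimore, T.; Lelis, L.; Orseau, L.; and Sturtevant, N. 2019. Iterative budgeted exponential search. In *Proc. IJCAI*.

Holte, R.; Perez, M.; Zimmer, R.; and MacDonald, A. 1996. Hierarchical A\*: Searching abstraction hierarchies efficiently. In *Proc. AAAI*.

Koenig, S., and Likhachev, M. 2005. Adaptive A\*. In *Proc. AAMAS*.

Koenig, S., and Likhachev, M. 2006. Real-time adaptive A\*. In *Proc. AAMAS*.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2–3):189–211.

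Larsen, B.; Burns, E.; Ruml, W.; and Holte, R. 2010. Searching without a heuristic: Efficient use of abstraction. In *Proc. AAAI*.

Lincoln, A.; Vassilevska Williams, V.; and Williams, R. 2018. Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. SODA*.

Probst Gutenberg, M.; Vassilevska Williams, V.; and Wein, N. 2020. New algorithms and hardness for incremental single-source shortest paths in directed graphs. In *Proc. STOC*. arXiv:2001.10751.

Roditty, L., and Zwick, U. 2004. On dynamic shortest paths problems. In *Proc. ESA*.
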